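# FROM AI BACK TO KINETIC THEORY: THE DESIDERATA FOR A DIVERGENCE LEAVE ONLY TWO ENTROPIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A divergence used to fit multivariate data should not depend on the Euclidean frame or on the units of the coordinates. It should not grow when the same noise is added to both arguments, and its sample gradients should be unbiased. We determine all twice differentiable, $W_2$-lower semicontinuous divergences that have these properties in every dimension. They are the non-negative combinations of the relative entropy and of the relative entropy between the Maxwellians with the same means and covariances. We assume no functional form and no invariance under nonlinear maps. We also show that, in each fixed dimension at least three, these requirements exclude every divergence equivalent to a Wasserstein or an Energy Distance, with or without whitening.

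**Keywords.** Kinetic Theory, Machine Learning, Divergence measures, Relative Entropy, Scale Invariance, Unbiased Gradient, Wasserstein Distance.

## 1 Introduction

In machine learning, a divergence is usually chosen by drawing up a list of requirements and testing the known candidates against it. Bellemare et al. [5] proceeded in this way to advocate the Cramér Distance, adding unbiased sample gradients to the properties of Zolotarev's ideal metrics. More recently, Auricchio, Brigati, Giudici, and Toscani [2] gave a list suited to multivariate data, which includes independence from the units of measurement. They tested on it three families rooted in kinetic theory: the Wasserstein Distances, the Fourier-based Metrics, and the Energy Distances. All three depend on the units, and whitening was proposed in Ref. [2] as a remedy.

This leaves a basic question open. *Which divergences satisfy these requirements together, and can one of them measure closeness as the Wasserstein Distance does?*

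In this paper, we answer the question under two regularity assumptions. The only solutions are

$$
\mathcal D(\mu,\nu)=a\,H(\mu|\nu)+b\,H(M^\mu|M^\nu),\qquad a,b\ge0,
$$

where $H$ is the relative entropy and $M^\mu$ is the Gaussian with the mean and covariance of $\mu$ (Theorem 1). Requirements that come from learning thus single out Boltzmann's functional and its restriction to the anisotropic Maxwellians. None of these divergences is equivalent to a Wasserstein Distance, and the obstruction is already present in $\mathbb R^3$ (Theorem 2).

Characterizations of the relative entropy have a long history. It is the only Bregman divergence that is also an $f$-divergence [1, 9]. The result closest to ours is due to Jiao et al. [14]: on a finite alphabet with at least three letters, it is the only Bregman divergence invariant under all sufficient transformations. Likewise, Chentsov's theorem and its extensions identify the Fisher metric through invariance under all sufficient statistics [3, 8], or under all diffeomorphisms of a compact manifold [4]. These hypotheses discard the geometry of the sample space from the start. Results that use only affine maps restrict the problem in another way. Ref. [15] prescribes the integral form of the divergence, and Ref. [11] treats metrics on an exponential family. Here the divergence is arbitrary, and the only operations are affine maps and convolutions.

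The proof has three steps. In Section 4, we attach to the divergence a quadratic form, and show that unbiased gradients make it monotone under *random* affine maps. In Section 5, we show that random affine maps with power-law tails are flexible enough to determine this form. In Section 6, we recover the divergence from the form by means of a shear. Section 7 collects the consequences and discusses the role of each hypothesis.

## 2 The Desiderata

We denote by $\mathcal P(\mathbb R^n)$ the set of probability measures with a finite moment of some order larger than two, and by $m_\mu$ and $\Sigma_\mu$ the mean and covariance of $\mu$. We write $T\mu$ for the image of $\mu$ under a map $T$, and we identify an absolutely continuous measure with its density.

A *divergence* is a function $\mathcal D:\mathcal P(\mathbb R^n)\times\mathcal P(\mathbb R^n)\to[0,\infty]$, given for every $n\ge1$, such that $\mathcal D(\mu,\mu)=0$. The first argument represents the data and the second the model. We group the properties as in Ref. [2].

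### 2.1 Analytical Properties

Two measures are *comparable* if $C^{-1}\nu\le\mu\le C\nu$ for some $C$. The class $[\nu]$ of probability measures comparable with $\nu$ is convex. Through $\mu\mapsto d\mu/d\nu-1$, it is an open subset of the space of mean-zero functions in $L^\infty(\nu)$.

**(D1) Differentiability.** The function $\mathcal D(\cdot,\nu)$ is finite and twice continuously Fréchet differentiable on $[\nu]$.

**(D2) Euclidean invariance.** We have $\mathcal D(T\mu,T\nu)=\mathcal D(\mu,\nu)$ for every isometric embedding $T:\mathbb R^n\to\mathbb R^m$, $m\ge n$.

### 2.2 Topological Properties

**(D3) Lower semicontinuity.** If $\mu_j\to\mu$ and $\nu_j\to\nu$ in the Wasserstein Distance $W_2$, then $\mathcal D(\mu,\nu)\le\liminf_j\mathcal D(\mu_j,\nu_j)$.

**(D4) Monotonicity by convolution.** We have $\mathcal D(\mu*\eta,\nu*\eta)\le\mathcal D(\mu,\nu)$ for every $\eta\in\mathcal P(\mathbb R^n)$.

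**(D5) Independence from the units.** We have $\mathcal D(Q\mu,Q\nu)=\mathcal D(\mu,\nu)$ for every diagonal matrix $Q$ with positive diagonal entries.

Property (D4) holds as soon as some positive power of $\mathcal D$ is sub-additive by convolution. Property (D5) is weaker than the scale invariance of Ref. [2], where the two arguments may be rescaled by different matrices.

### 2.3 Computational Properties

In Refs. [2, 5], the gradient is called unbiased if $\nabla_\theta\mathcal D(\mu,\nu_\theta)$ is the expectation of the same expression with $\mu$ replaced by an empirical measure. With one sample, this implies that the gradient is affine in $\mu$. We keep only this consequence, integrated along a segment of models.

**(D6) Unbiased gradient.** If $\nu'\in[\nu]$, then $\mathcal D(\cdot,\nu)-\mathcal D(\cdot,\nu')$ is affine on $[\nu]$.

This property holds for the divergence of any proper scoring rule with finite expected scores [13], and in particular for the squared Energy Distance.

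**Remark 1.** Separate rescalings conflict with (D6). Assume that $\mathcal D(Q\mu,\nu)=\mathcal D(\mu,\nu)$ always holds. Let $\mu$ be a Student law, $\mu'$ its dilate by a factor two, and $\nu=(\mu+\mu')/2$. The affine function $\mathcal D(\cdot,\nu)-\mathcal D(\cdot,\mu)$ equals $\mathcal D(\mu,\nu)$ at both $\mu$ and $\mu'$, and $-\mathcal D(\nu,\mu)$ at their midpoint. Hence $\mathcal D(\mu,\nu)=0$, although the whitened laws of $\mu$ and $\nu$ differ. Therefore whitening does not preserve unbiased gradients. The argument to the contrary in the arXiv version of Ref. [2] identifies the whitened empirical measure with the empirical measure of the whitened law.

## 3 The Two Entropies

### 3.1 The Classification

Let $H(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $H(\mu|\nu)=\infty$ otherwise. Let $M^\mu$ be the possibly degenerate Gaussian with mean $m_\mu$ and covariance $\Sigma_\mu$. For invertible covariances,

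$$
H(M^\mu|M^\nu)=\frac12\int|\Sigma_\nu^{-1/2}(x-m_\nu)|^2d\mu(x)-\frac n2-\frac12\log\frac{\det\Sigma_\mu}{\det\Sigma_\nu}.\tag{1}
$$

In statistics, this is the divergence of the Dawid–Sebastiani score [10].

**Theorem 1.** *A divergence satisfies (D1)–(D6) if and only if there exist $a,b\ge0$ such that, for every $n$ and all $\mu,\nu\in\mathcal P(\mathbb R^n)$,*

$$
\mathcal D(\mu,\nu)=a\,H(\mu|\nu)+b\,H(M^\mu|M^\nu),\tag{2}
$$

*with the convention $0\cdot\infty=0$.*

The sufficiency of (2) is elementary. The relative entropy is weakly lower semicontinuous and does not increase under Markov kernels, which gives (D2)–(D5). It is smooth on each class, and $H(\mu|\nu)-H(\mu|\nu')=\int\log(d\nu'/d\nu)\,d\mu$. The map $\mu\mapsto M^\mu$ is $W_2$-continuous and commutes with affine maps and convolutions, so the second term inherits (D2)–(D5). Comparable measures have the same affine hull, and formula (1) on that hull gives (D1) and (D6).

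The necessity occupies the rest of this section and Sections 4–6.

### 3.2 A Heavy-Tailed Regularization

Set $\langle x\rangle=(1+|x|^2)^{1/2}$. The *Student density* on $\mathbb R^d$ with exponent $\sigma$ is

$$
\rho_{d,\sigma}(x)=c_{d,\sigma}\langle x\rangle^{-d-\sigma}.
$$

Its marginals are Student densities with the same exponent. Given $\kappa\in(2,3)$, we write $\rho=\rho_{n,\kappa}$ and introduce two convex sets of smooth probability densities. The positive constants $c,C$ may depend on the density.

- The set $\mathcal R$ consists of those $\mu$ for which $\mu\ge c\rho$, $\ |\nabla\mu|+|\nabla^2\mu|\le C\mu$, and $\mu(|x|>R)\le CR^{-\kappa}$ for all $R>0$.
- The set $\mathcal S\subset\mathcal R$ consists of those $\mu$ for which $\mu\ge c\rho$ and $|\nabla^j\mu|\le C\langle x\rangle^{-j}\rho$ for $j=0,1,2$.

**Lemma 1.** *Let $\mu_1,\dots,\mu_m$ have finite moments of order $\kappa$. There exist $\eta_\varepsilon\in\mathcal P(\mathbb R^n)$, converging to $\delta_0$ in $W_2$ as $\varepsilon\to0$, such that for each $\varepsilon$ the measures $\mu_i*\eta_\varepsilon$ belong to $\mathcal R$ and are pairwise comparable.*

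**Proof.** Let $\bar\mu$ be the average of the $\mu_i$, let $\rho^\varepsilon$ be the dilate of $\rho$ by $\varepsilon$, and set

$$
\eta_\varepsilon=\rho^\varepsilon*(1-\varepsilon)\sum_{j\ge0}\varepsilon^j\bar\mu^{*j}.
$$

The series has a finite moment of order $\kappa$ and second moment $O(\varepsilon)$. The conditions defining $\mathcal R$ hold for $\rho^\varepsilon$ and survive convolution with any law having a finite moment of order $\kappa$. Since $\log\eta_\varepsilon$ is Lipschitz, we have $\mu_i*\eta_\varepsilon\ge c\eta_\varepsilon$. Finally, $\mu_i*\eta_\varepsilon\le m\,\bar\mu*\eta_\varepsilon\le(m/\varepsilon)\eta_\varepsilon$. ∎

The lemma applies to any finite family in $\mathcal P(\mathbb R^n)$, provided that $\kappa$ is close to $2$. Moreover, (D3) and (D4) imply

$$
\mathcal D(\mu,\nu)=\lim_{\varepsilon\to0}\mathcal D(\mu*\eta_\varepsilon,\nu*\eta_\varepsilon).\tag{3}
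$$

## 4 From a Divergence to an Information Form

In Sections 4–6, $\mathcal D$ satisfies (D1)–(D6).

### 4.1 Affine Maps and Derivatives

**Lemma 2.** *For every affine map $A$, we have $\mathcal D(A\mu,A\nu)\le\mathcal D(\mu,\nu)$, with equality if $A$ is injective. Moreover, $\mathcal D(\mu\otimes\eta,\nu\otimes\eta)=\mathcal D(\mu,\nu)$.*

**Proof.** The injective case follows from (D2), (D5), and the singular value decomposition. A coordinate projection is the limit of $\operatorname{diag}(1,\dots,1,\varepsilon,\dots,\varepsilon)$, so it does not increase $\mathcal D$ by (D3). Every affine map is a composition of maps of these two kinds. In the last identity, one inequality follows by projecting. The other follows by convolving $\mu\otimes\delta_0$ and $\nu\otimes\delta_0$ with $\delta_0\otimes\eta$. ∎

For $\mu\in[\nu]$, let $L_{\mu,\nu}$ and $g_\mu$ be the first and second derivatives of $\mathcal D(\cdot,\nu)$ at $\mu$. They act on signed measures $k$ of zero mass with $|k|\le C\nu$. By (D6), $g_\mu$ does not depend on $\nu$. Since $\mathcal D(\cdot,\mu)$ is minimal at $\mu$, the functional $L_{\mu,\nu}$ is the linear part of $\mathcal D(\cdot,\nu)-\mathcal D(\cdot,\mu)$. Consequently,

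$$
L_{\mu,\nu}=L_{\mu,\nu'}-L_{\nu,\nu'},\qquad L_{T\mu,T\nu}(Tk)=L_{\mu,\nu}(k)\tag{4}
$$

for every $\nu'\in[\nu]$ and every invertible affine map $T$.

### 4.2 The Information Form

Let $\beta=(\delta_{-1}+\delta_1)/2$ be the law of an auxiliary coordinate $y$, so that $y\beta=(\delta_1-\delta_{-1})/2$. For $k$ of zero mass with $|k|\le\mu/2$, we set

$$
I(\mu,k)=\mathcal D(\mu\otimes\beta+k\otimes y\beta,\ \mu\otimes\beta).
$$

This quantity measures the dependence between $x$ and a fair coin. By Lemma 2, $I(A\mu,Ak)\le I(\mu,k)$ for affine $A$.

**Definition 1.** The *information form* of $\mathcal D$ is

$$
G_\mu(k)=\lim_{t\to0}\frac{2I(\mu,tk)}{t^2}=g_{\mu\otimes\beta}(k\otimes y\beta,\,k\otimes y\beta).
$$

The divergence need not be jointly convex, but $I$ is. The argument adapts the classical link between data processing and the concavity of conditional entropy.

**Lemma 3.** *Let $(\mu_\omega,k_\omega)$ be a random pair as above, with mean $(\mu,k)$ and $\mu\in\mathcal P(\mathbb R^n)$. If $I(\mu_\omega,k_\omega)\le c_\omega$ for an integrable random variable $c_\omega$, then $I(\mu,k)\le\mathbb E\,c_\omega$.*

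**Proof.** Fix $\nu$. For $\pi,\pi'\in[\nu\otimes\beta]$ with first marginals $\pi_1,\pi_1'$, set

$$
\Psi_{\pi'}(\pi)=\mathcal D(\pi,\pi')-\mathcal D(\pi_1,\pi_1'),\qquad\Psi=\Psi_{\nu\otimes\beta}.
$$

The function $\Psi_{\pi'}$ is non-negative, vanishes at $\pi'$, and differs from $\Psi$ by an affine function. Thus $\Psi$ has a supporting affine function at every point, and it is convex.

If $\pi'=\mu\otimes\beta$ with $\mu\in[\nu]$, then $\Psi(\pi')=0$ by Lemma 2. Both $\Psi$ and $\Psi_{\pi'}$ then have zero value and zero derivative at $\pi'$, so they coincide. Hence $I(\mu,k)=\Psi(\mu\otimes\beta+k\otimes y\beta)$, and $I$ is jointly convex as long as $\mu$ stays in one class.

For an arbitrary finite mixture $(\mu,k)=\sum p_i(\mu_i,k_i)$, Lemma 1 and (D4) give

$$
I(\mu*\eta_\varepsilon,k*\eta_\varepsilon)\le\sum p_iI(\mu_i*\eta_\varepsilon,k_i*\eta_\varepsilon)\le\sum p_iI(\mu_i,k_i),
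$$

and we let $\varepsilon\to0$ using (D3). In the general case, we average independent copies of $(\mu_\omega,k_\omega)$. By the strong law of large numbers, both arguments of $\mathcal D$ converge almost surely, weakly and with their second moments, hence in $W_2$. We conclude by (D3). ∎

Let $u$ be bounded with $\int u\,d\mu=0$, and let $X,X'$ be independent with law $\mu$. The pair $(\mu,tu\mu)$ is the mean of

$$
\Big(\tfrac12(\delta_X+\delta_{X'}),\ \tfrac t2\big(u(X)-u(X')\big)(\delta_X-\delta_{X'})\Big).
$$

This is an affine image of $(\beta,c\,y\beta)$, where $c=t(u(X)-u(X'))$. By (D1), $I(\beta,c\,y\beta)\le Cc^2$ for $|c|\le1/2$. Lemma 3 then yields $G_\mu(u\mu)\le\lambda\int u^2d\mu$, with $\lambda$ independent of $\mu$. Therefore there is a self-adjoint operator $\Gamma_\mu$ on the space $L^2_0(\mu)$ of mean-zero functions such that

$$
G_\mu(u\mu)=\langle\Gamma_\mu u,u\rangle_\mu,\qquad0\le\Gamma_\mu\le\lambda.\tag{5}
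$$

We extend $G$ to finite positive measures by $G_{c\mu}(ck)=cG_\mu(k)$, so that $\Gamma_{c\mu}=\Gamma_\mu$. Lemma 3 gives

$$
G_{\mu+\mu'}(k+k')\le G_\mu(k)+G_{\mu'}(k').\tag{6}
$$

By continuity, this holds whenever $k$ and $k'$ have zero mass and square integrable densities with respect to $\mu$ and $\mu'$. Taking $k'=0$ shows that $G_\mu(k)$ is non-increasing in $\mu$.

### 4.3 Affine Channels

**Definition 2.** A Markov kernel $K(dz|x)$ is an *affine channel* if there is a random affine map $A_\omega$, whose coefficients have a finite moment of some order larger than two, such that $A_\omega x$ has law $K(\cdot|x)$ for every $x$.

Convex combinations of affine channels are affine channels.

**Lemma 4.** *Let $K$ be an affine channel, and let $\mu K$ and $kK$ be the outputs of $\mu$ and $k$. Then $G_{\mu K}(kK)\le G_\mu(k)$. Moreover, if $\pi(dx,dz)=\mu(dx)K(dz|x)$, then*

$$
\Gamma_\pi u=\Gamma_\mu u\qquad\text{for every }u=u(x)\in L_0^2(\mu).\tag{7}
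$$

**Proof.** The inequality follows from Lemma 3, applied to $(A_\omega\mu,tA_\omega k)$. Let $Ef$ be the conditional expectation of $f\in L_0^2(\pi)$ given $x$. Since the projection on $x$ is affine, the quadratic form

$$
f\mapsto\langle\Gamma_\pi f,f\rangle_\pi-\langle\Gamma_\mu Ef,Ef\rangle_\mu
$$

is non-negative. Since $x\mapsto(x,A_\omega x)$ is an affine channel, the form vanishes at $f=u(x)$. A zero of a non-negative quadratic form lies in its kernel, which is (7). ∎

## 5 Why Power-Law Tails Matter

We fix $n$ and $\kappa\in(2,3)$. Identity (7) is most useful when *both* conditional laws of $\pi$ are affine channels, because it then relates the operators of the two marginals. Student densities have this property, and we show that it survives a large family of perturbations.

### 5.1 Perturbing the Student Channel

Let $m\ge1$ and $\sigma=\kappa+n$. The conditional density of $z\in\mathbb R^m$ given $x\in\mathbb R^n$ under $\rho_{n+m,\kappa}$ is

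$$
K(z|x)=\langle x\rangle^{-m}\rho_{m,\sigma}\big(z/\langle x\rangle\big).\tag{8}
$$

The next proof uses the Fourier description of regression with random coefficients [6]. The fact that heavy tails allow such coefficients to be changed without affecting a range of values of $x$ is known in that context, see Ref. [12].

**Lemma 5.** *The kernel (8) is an affine channel. Let $r(x,z)$ be real, integrable in $z$, and zero for $|x|\ge R$. Assume that its Fourier transform in $z$ is smooth for $\tau\ne0$ and satisfies*

$$
|\partial_x^i\partial_\tau^j\hat r(x,\tau)|\le C_{i,j,N}\,|\tau|^{\sigma-|j|}\langle\tau\rangle^{-N}\quad\text{for all }i,j,N.\tag{9}
$$

*Then $K+\varepsilon r$ is an affine channel for $|\varepsilon|\le\varepsilon_0$, where $\varepsilon_0>0$ depends on $r$ only through $R$ and the constants in (9).*

**Proof.** Let $d=m(n+1)$. To $\zeta=(\zeta_0,\zeta_1)\in\mathbb R^m\times\mathbb R^{m\times n}$ we associate the map $x\mapsto\zeta_0+\zeta_1x$. If $\zeta$ has density $p$, the law of $\zeta_0+\zeta_1x$ has Fourier transform $\hat p(\tau,\tau\otimes x)$. Since $|(\tau,\tau\otimes x)|=|\tau|\langle x\rangle$, the radial density $p=\rho_{d,\sigma}$ produces (8).

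Let $\chi$ be smooth, equal to $1$ on $[0,R]$ and to $0$ on $[2R,\infty)$. For $\xi=(\tau,\theta)\in\mathbb R^m\times\mathbb R^{m\times n}$, define

$$
F(\xi)=\hat r\Big(\frac{\theta^T\tau}{|\tau|^2},\tau\Big)\,\chi\Big(\frac{|\theta|}{|\tau|}\Big),
$$

with $F=0$ when $\tau=0$. Then $F(\tau,\tau\otimes x)=\hat r(x,\tau)$ for every $x$. On the support of $F$, the quantities $|\tau|$ and $|\xi|$ are comparable. Thus $F$ is smooth away from the origin and $|\partial^jF(\xi)|\le C|\xi|^{\sigma-|j|}\langle\xi\rangle^{-N}$.

Let $f$ be the inverse Fourier transform of $F$. It is real, because $F(-\xi)=\overline{F(\xi)}$. We split $F$ by a smooth dyadic partition of unity. Integrating by parts, the piece supported where $|\xi|\approx2^l$ contributes to $|f(\zeta)|$ at most

$$
C\,2^{l(d+\sigma)}(1+2^l)^{-N}(1+2^l|\zeta|)^{-N}.
$$

Summing over $l\in\mathbb Z$ with $N>d+\sigma$ gives $|f|\le C\rho_{d,\sigma}$. Also $\int f=F(0)=0$. Hence $p=\rho_{d,\sigma}+\varepsilon f$ is a probability density for small $|\varepsilon|$, and it produces $K+\varepsilon r$. ∎

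In particular, (9) holds if $r\in C_c^\infty$ and the moments of $r(x,\cdot)$ of order less than $\sigma$ vanish for every $x$.

### 5.2 The Information Form near a Student Density

Let $\mathcal H$ be the set of $h\in C_c^\infty(\mathbb R^n)$ whose moments of order at most $n+5$ vanish. It is invariant under translations and dilations. We denote by $\mathcal A^\perp(\mu)$ the orthogonal complement of the affine functions in $L^2(\mu)$.

**Lemma 6.** *There exists $a\ge0$ with the following property. For every $h\in\mathcal H$ and all sufficiently small $|s|$, the density $\mu=\rho+sh$ satisfies $\Gamma_\mu u=au$ for all $u\in\mathcal A^\perp(\mu)$.*

**Proof.** Take $m=1$ in (8). For $0\le j\le n+2$, that is, for the integers $j<\sigma$, the moment $P_j(x)=\int z^jK(z|x)\,dz$ is a polynomial of degree at most $j$. Indeed, it vanishes for odd $j$ and is a multiple of $\langle x\rangle^j$ for even $j$. Choose $e_j\in C_c^\infty(\mathbb R)$ with $\int z^ie_j\,dz=\delta_{ij}$ for $0\le i,j\le n+2$, and set

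$$
K_0(z|x)=\sum_{j=0}^{n+2}P_j(x)e_j(z).
$$

Then $K_0(\cdot|x)$ and $K(\cdot|x)$ have the same moments of order less than $\sigma$.

Fix once and for all a non-zero $w\in C_c^\infty(\mathbb R)$ whose moments of order at most $n+2$ vanish. Given $h'\in\mathcal H$, define

$$
\pi_\varepsilon(x,z)=\rho_{n+1,\kappa}(x,z)+s\,h(x)K_0(z|x)+\varepsilon\,h'(x)w(z).
$$

For small $|s|$ and $|\varepsilon|$, this is a probability density with marginals $\mu$ and $\rho_1:=\rho_{1,\kappa}$. We claim that both its conditional laws are affine channels.

The law of $z$ given $x$ is

$$
K+s\,\frac h\mu\,(K_0-K)+\varepsilon\,\frac{h'}\mu\,w.
$$

The last term satisfies (9). For the middle term, recall that $\hat\rho_{1,\sigma}(t)=c|t|^{\sigma/2}\mathsf K_{\sigma/2}(|t|)$, where $\mathsf K$ is the modified Bessel function. This function decays exponentially with all its derivatives. Since $\sigma/2$ is not an integer, it equals $U(t^2)+|t|^\sigma V(t^2)$ with $U,V$ entire. By the matching of the moments, the smooth function $\hat K_0(\tau|x)-U(\langle x\rangle^2\tau^2)$ vanishes to order $n+3>\sigma$ at $\tau=0$. Thus $h(K_0-K)/\mu$ satisfies (9), uniformly for small $|s|$.

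The law of $x$ given $z$ is the Student channel from $\mathbb R$ to $\mathbb R^n$, whose exponent is $\kappa+1<4$, plus

$$
s\,\frac{hK_0}{\rho_1}+\varepsilon\,\frac{h'w}{\rho_1}.
$$

Both terms belong to $C_c^\infty$, and their moments in $x$ of order at most $3$ vanish by the definition of $\mathcal H$.

In each direction, we apply Lemma 5 to the two terms separately, with coefficients $2s$ and $2\varepsilon$, and average the resulting channels. This proves the claim, for a range of $s$ that does not depend on $h'$.

Let now $u\in L_0^2(\mu)$ and $v\in L_0^2(\rho_1)$. By (7) and the self-adjointness of $\Gamma_{\pi_\varepsilon}$,

$$
\int(\Gamma_\mu u)(x)\,v(z)\,d\pi_\varepsilon=\int u(x)\,(\Gamma_{\rho_1}v)(z)\,d\pi_\varepsilon.
$$

The two operators do not depend on $\varepsilon$. Comparing the coefficients of $\varepsilon$, we get

$$
\int h'\,\Gamma_\mu u\,dx\int wv\,dz=\int h'u\,dx\int w\,\Gamma_{\rho_1}v\,dz.
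$$

With $v=w/\rho_1$, this reads $\Gamma_\mu(h'/\mu)=a\,h'/\mu$, where $a=\langle\Gamma_{\rho_1}v,v\rangle_{\rho_1}/\langle v,v\rangle_{\rho_1}$.

It remains to see that the functions $h'/\mu$ are dense in $\mathcal A^\perp(\mu)$. If $f\in L^2(\mu)$ is orthogonal to all of them, then $\int fh'\,dx=0$ for every $h'\in\mathcal H$, so $f$ is a polynomial. Since $\kappa<4$, the only polynomials in $L^2(\mu)$ are the affine ones. ∎

**Definition 3.** A finite positive measure $\mu$ is *rigid* if $\Gamma_\mu=a$ on $\mathcal A^\perp(\mu)$.

Rigidity is preserved by invertible affine maps and by positive multiples.

### 5.3 From Small Perturbations to the Set $\mathcal S$

**Lemma 7.** *For every $\mu\in\mathcal S$, we have $\Gamma_\mu\ge a$ on $L_0^2(\mu)$.*

**Proof.** We place a small copy of $\mu$ inside a rigid measure. Fix $C$ with $\mu\le C\rho$. Let $u\in L_0^2(\mu)$ be bounded and compactly supported, and let $\chi\in C_c^\infty$ satisfy $0\le\chi\le1$ and $\chi=1$ on the support of $u$. For $\delta\le1$, set

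$$
\mu_\delta(x)=\mu(x/\delta),\qquad u_\delta(x)=u(x/\delta),\qquad\chi_\delta(x)=\chi(x/\delta).
$$

Then $\mu_\delta\le C\rho$ and $G_{\mu_\delta}(u_\delta\mu_\delta)=\delta^nG_\mu(u\mu)$.

Fix a closed ball $B$ that does not contain the origin. The moments of $\chi_\delta(\mu_\delta-2C\rho)$ and of $u_\delta\rho$ are $O(\delta^n)$. Hence there are smooth functions $r_\delta,w_\delta$, supported in $B$ and uniformly $O(\delta^n)$, such that

$$
h=\chi_\delta(\mu_\delta-2C\rho)+r_\delta\in\mathcal H,\qquad\ell=u_\delta+w_\delta\in\mathcal A^\perp(\rho).
$$

Set $\eta=2C\rho+h$. For small $\delta$, the support of $\chi_\delta$ does not meet $B$, we have $\eta\ge\mu_\delta$ everywhere, and $\eta=\mu_\delta$ on the support of $u_\delta$. For $t>0$, inequality (6) and the rigidity of $\rho$ give

$$
G_{\rho+t\eta}(\ell\rho+tu_\delta\mu_\delta)\le a\int\ell^2\rho+t\,\delta^nG_\mu(u\mu).
$$

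By Lemma 6, $\rho+t\eta=(1+2Ct)\rho+th$ is rigid for small $t$. The signed measure $\ell\rho+tu_\delta\mu_\delta$ has zero mass and first moment $O(t)$. Therefore the left-hand side is at least

$$
a\int\frac{(\ell\rho+tu_\delta\mu_\delta)^2}{\rho+t\eta}-O(t^2).
$$

Comparing the terms of order $t$, we find

$$
\delta^nG_\mu(u\mu)\ge a\int\big(2\ell u_\delta\mu_\delta-\ell^2\eta\big)=a\,\delta^n\!\int u^2d\mu-a\int w_\delta^2\,\eta.
$$

The last integral is $O(\delta^{2n})$. We divide by $\delta^n$, let $\delta\to0$, and conclude by density. ∎

A *Student mixture* is a finite sum of positive multiples of translates of dilates of $\rho$. Once normalized, it belongs to $\mathcal S$. For every $\mu\in\mathcal R$, there are Student mixtures $\mu_j$, $j\ge3$, such that

$$
\mu_j\le(1-1/j)\,\mu,\qquad\mu_j/\mu\to1\ \text{ locally uniformly}.\tag{10}
$$

To see this, let $\psi_j=(1-2/j)\chi_j\mu$, where $0\le\chi_j\le1$ is a smooth cutoff equal to $1$ for $|x|\le j$. As $\delta\to0$, the convolution $\psi_j*\rho^\delta$ tends to $\psi_j$ uniformly, and it is $O(\delta^\kappa)\rho$ outside a large ball. Since $\log\rho^\delta$ is Lipschitz, Riemann sums approximate the convolution with uniformly small relative error. We thus obtain a Student mixture $\mu_j$ with $|\mu_j-\psi_j|\le c\rho/j\le\mu/j$, which gives (10).

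**Lemma 8.** *Every $\mu\in\mathcal S$ is rigid.*

**Proof.** We begin with an observation. Suppose that $\mu=\sum_{i=1}^m\nu_i$ with each $\nu_i$ rigid. If $u\in\mathcal A^\perp(\nu_i)$ for every $i$, then (6) gives $G_\mu(u\mu)\le a\int u^2d\mu$, so $\Gamma_\mu u=au$ by Lemma 7. Taking orthogonal complements, every $f$ in the range of $\Gamma_\mu-a$ satisfies

$$
f\mu=\sum_{i=1}^m\ell_i\nu_i\quad\text{for some affine functions }\ell_i.\tag{11}
$$

Let first $\mu=\sum\nu_i$ be a Student mixture, written as the sum of its components. Then (11) shows that $f\mu$ is real analytic. Choose non-zero $h_1,\dots,h_{m-1}\in\mathcal H$ with disjoint supports. For small $s\ne0$, Lemma 6 provides a second decomposition of $\mu$ into rigid measures, namely $\nu_i+sh_i$ for $i<m$ and $\nu_m-s\sum h_i$. For suitable affine $\ell_i'$, we thus have

$$
f\mu-\sum_{i=1}^m\ell_i'\nu_i=s\sum_{i<m}(\ell_i'-\ell_m')h_i.
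$$

The left-hand side is analytic and the right-hand side has compact support, so both vanish. Hence all the $\ell_i'$ coincide and $f$ is affine. Since $\Gamma_\mu-a$ is self-adjoint, $\mu$ is rigid.

For a general $\mu\in\mathcal S$, let $u\in\mathcal A^\perp(\mu)$ be bounded and compactly supported. With $\mu_j$ as in (10), we have $u\mu/\mu_j\in\mathcal A^\perp(\mu_j)$, so

$$
G_\mu(u\mu)\le G_{\mu_j}(u\mu)=a\int\frac{u^2\mu^2}{\mu_j}\longrightarrow a\int u^2d\mu.
$$

By Lemma 7, $\Gamma_\mu u=au$. Such functions $u$ are dense in $\mathcal A^\perp(\mu)$. ∎

## 6 Recovering the Divergence

If $\mu\in\mathcal R$ is rigid, there is a symmetric matrix $B_\mu$ such that

$$
\Gamma_\mu u=au+(x-m_\mu)\cdot B_\mu\int x'u(x')\,d\mu(x').
$$

Set $q_\mu(x)=-\frac12(x-m_\mu)\cdot B_\mu(x-m_\mu)$. For $e\in\mathbb R^n$, we have $\int x\,\partial_e\mu\,dx=-e$, and therefore

$$
\Gamma_\mu(\partial_e\log\mu)=\partial_e(a\log\mu+q_\mu).\tag{12}
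$$

### 6.1 The Shear Identity

The next lemma plays the role that de Bruijn's identity [16] plays for the entropy and the Fisher information.

**Lemma 9.** *Let $\mu,\nu\in\mathcal R$ be comparable and rigid. For every $k$ of zero mass with $|k|\le C\nu$,*

$$
L_{\mu,\nu}(k)=\int\Big(a\log\frac\mu\nu+q_\mu-q_\nu\Big)\,dk.\tag{13}
$$

**Proof.** Let $T_\varepsilon(x,y)=(x+\varepsilon ye,y)$ and $\varphi\in C_c^\infty(\mathbb R^n)$. By the definition of $\mathcal R$, the curves $T_\varepsilon(\mu\otimes\beta)$ and $T_\varepsilon(\nu\otimes\beta)$ stay in $[\nu\otimes\beta]$ and are differentiable there. Their derivatives at $0$ are $-\partial_e\mu\otimes y\beta$ and $-\partial_e\nu\otimes y\beta$. Since $y^2=1$, the derivative of $T_\varepsilon(\varphi\otimes y\beta)$ is $-\partial_e\varphi\otimes\beta$.

By (4), the quantity

$$
L_{T_\varepsilon(\mu\otimes\beta),\,T_\varepsilon(\nu\otimes\beta)}\big(T_\varepsilon(\varphi\otimes y\beta)\big)
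$$

does not depend on $\varepsilon$. We differentiate it at $0$ with the help of the first identity in (4). Since $L_{\mu\otimes\beta,\nu\otimes\beta}(k\otimes\beta)=L_{\mu,\nu}(k)$ by Lemma 2, we obtain

$$
L_{\mu,\nu}(\partial_e\varphi)=-g_{\mu\otimes\beta}(\partial_e\mu\otimes y\beta,\,\varphi\otimes y\beta)+g_{\nu\otimes\beta}(\partial_e\nu\otimes y\beta,\,\varphi\otimes y\beta).\tag{14}
$$

By Lemma 2, $g_{\mu\otimes\beta}$ dominates $g_\beta$ evaluated on the $y$-marginal, with equality at $\mu\otimes y\beta$. As in Lemma 4, it follows that $\mu\otimes y\beta$ is $g_{\mu\otimes\beta}$-orthogonal to every direction with zero $y$-marginal, such as $\partial_e\mu\otimes y\beta$. We may thus replace $\varphi$ by $\varphi-(\int\varphi)\mu$ in the first term of (14). By (12), this term equals

$$
-\int\varphi\,\Gamma_\mu(\partial_e\log\mu)\,dx=\int(a\log\mu+q_\mu)\,\partial_e\varphi\,dx.
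$$

The second term is treated in the same way. Every function in $C_c^\infty$ with zero integral is a sum of derivatives $\partial_e\varphi$, so (13) holds for such functions.

A general $k$ is the almost everywhere limit of such functions, all bounded by one multiple of $\nu$. It is therefore enough to show that $L_{\mu,\nu}(k_j)\to0$ if the $k_j$ have zero mass, $|k_j|\le C\nu$, and $k_j\to0$ almost everywhere. For small fixed $t$, we have $\mu+tk_j\to\mu$ in $W_2$. By (D3) and (D1),

$$
\mathcal D(\mu,\nu)\le\liminf_j\mathcal D(\mu+tk_j,\nu)\le\mathcal D(\mu,\nu)+\liminf_j\,tL_{\mu,\nu}(k_j)+o(t).
$$

Letting $t\to0$ with both signs concludes the proof. ∎

### 6.2 The Maxwellian Part

**Lemma 10.** *There exists $b\ge0$ such that $B_\mu=b\,\Sigma_\mu^{-1}$ for every $\mu\in\mathcal S$.*

**Proof.** Let $A$ be an $n\times n$ matrix. For $\mu\in\mathcal S$, the curve $e^{\varepsilon A}\mu$ is differentiable in $[\rho]$, with derivative $-\operatorname{div}(\mu Ax)$ at $0$. By Lemma 2 and (D6),

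$$
\mathcal D(e^{\varepsilon A}\mu,\rho)-\mathcal D(\mu,\rho)=\mathcal D(\mu,e^{-\varepsilon A}\rho)-\mathcal D(\mu,\rho)
$$

is affine in $\mu$, and so is its derivative at $\varepsilon=0$. By (13) and an integration by parts, this derivative equals

$$
-a\operatorname{tr}A-\operatorname{tr}(A\Sigma_\mu B_\mu)-\int Ax\cdot\nabla(a\log\rho+q_\rho)\,d\mu.
$$

The boundary terms vanish because $\kappa>2$. Since $A$ is arbitrary, $J(\mu)=\Sigma_\mu B_\mu$ is affine on $\mathcal S$.

The matrix $J(\mu)$ is similar to a symmetric one, and its eigenvalues are those of $\Gamma_\mu-a$ on the centred linear functions. They lie in $[0,\lambda]$ by (5) and Lemma 7. By orthogonal invariance, $J(\rho)=b\,\mathbf I$ for some $b\ge0$. Since $J$ is affine and invariant under translations and dilations, it equals $b\,\mathbf I$ on all normalized Student mixtures.

For $\mu\in\mathcal S$, we use (10) to write $\mu=\mu_j+\varepsilon_j\mu_j'$, with $\mu_j'\in\mathcal S$ and $\varepsilon_j\to0$. Then $J(\mu)-b\,\mathbf I=\varepsilon_j(J(\mu_j')-b\,\mathbf I)$ has spectral radius at most $\varepsilon_j\lambda$. This matrix is diagonalizable, so it is zero. ∎

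**Lemma 11.** *Every $\mu\in\mathcal R$ is rigid, with $B_\mu=b\,\Sigma_\mu^{-1}$. Equivalently,*

$$
G_\mu(u\mu)=a\int u^2d\mu+b\,\Big|\Sigma_\mu^{-1/2}\int xu\,d\mu\Big|^2\qquad\text{for }u\in L_0^2(\mu).\tag{15}
$$

**Proof.** The formula holds on $\mathcal S$ by Lemmas 8 and 10. By (5), we may assume that $u$ is continuous and compactly supported. With $\mu_j$ as in (10), we have $G_\mu(u\mu)\le G_{\mu_j}(u\mu)$. The moments of $\mu_j$ of order at most two converge to those of $\mu$, so letting $j\to\infty$ gives the inequality $\le$ in (15).

For the converse, let $X\sim\mu$ and $Z\sim\rho_{n,\sigma}$ be independent, with $\sigma=\kappa+n$, and set $X_\delta=X+\delta\langle X\rangle Z$. By Lemma 5, this defines an affine channel. For fixed $\delta$, its transition density at $z$ is comparable with $\langle x\rangle^\sigma(\langle x\rangle+|z|)^{-n-\sigma}$, and each derivative in $z$ gains a factor $(\langle x\rangle+|z|)^{-1}$. Hence the density $\mu^\delta$ of $X_\delta$ satisfies

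$$
|\nabla^j\mu^\delta(z)|\le C\langle z\rangle^{-n-j}\,\mathbb E\Big[\min\Big(1,\frac{\langle X\rangle}{\langle z\rangle}\Big)^{\sigma}\Big]\le C\langle z\rangle^{-n-\kappa-j},
$$

by the tail bound on $\mu$ and $\sigma>\kappa$. Integrating only over $|x|\le\langle z\rangle$ and using $\mu\ge c\rho$ gives $\mu^\delta\ge c'\rho$. Thus $\mu^\delta\in\mathcal S$.

The output of $u\mu$ is $u^\delta\mu^\delta$, where $u^\delta(X_\delta)=\mathbb E[u(X)|X_\delta]$, and it has the same first moment as $u\mu$. As $\delta\to0$, we have $\Sigma_{\mu^\delta}\to\Sigma_\mu$ and

$$
\int(u^\delta)^2d\mu^\delta\ge\int u^2d\mu-\mathbb E|u(X)-u(X_\delta)|^2\longrightarrow\int u^2d\mu.
$$

Since $G_\mu(u\mu)\ge G_{\mu^\delta}(u^\delta\mu^\delta)$ by Lemma 4, the inequality $\ge$ follows. ∎

### 6.3 Proof of Theorem 1

Let $\mu,\nu\in\mathcal R$ be comparable. By Lemmas 9 and 11,

$$
L_{\mu,\nu}(k)=\int\Big(a\log\frac\mu\nu-\frac b2|\Sigma_\mu^{-1/2}(x-m_\mu)|^2+\frac b2|\Sigma_\nu^{-1/2}(x-m_\nu)|^2\Big)dk.
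$$

By (1), this is also the derivative at $\mu$ of the right-hand side of (2). The segment from $\nu$ to $\mu$ lies in $\mathcal R\cap[\nu]$, and both sides of (2) vanish at $\nu$. Integrating along the segment proves (2) for this pair.

If $\mu,\nu$ only have finite moments of order $\kappa$, we apply Lemma 1. We then pass to the limit by (3), which holds for $\mathcal D$ and for each of the two entropies.

So far, $a$ and $b$ may depend on $n$ and $\kappa$. However, they are determined by measures supported on four collinear points: two distinct, comparable such measures with equal mean and variance give $a$, and two with different means then give $b$. By (D2), the constants are the same for all $n$ and $\kappa$. Every pair in $\mathcal P(\mathbb R^n)$ has finite moments of some order $\kappa\in(2,3)$, so the proof is complete. ∎

**Remark 2.** The proof of (2) on $\mathbb R^n$ uses $\mathcal D$ only in dimensions at most $n+2$. One extra coordinate is the variable $z$ of Lemma 6, and the other is the coin $y$.

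## 7 Comparing Divergences

### 7.1 The Wasserstein and the Energy Distances

Whitened divergences are usually defined in one fixed dimension, and only for invertible covariances. The next result covers that setting.

**Theorem 2.** *Fix $N\ge3$. Let $\mathcal D$ be defined only on pairs of measures in $\mathcal P(\mathbb R^N)$ with invertible covariance, and let it satisfy (D1)–(D6) on such pairs, with isometries of $\mathbb R^N$ in (D2). Then there exist $a,b\ge0$ such that*

$$
\mathcal D(\mu\otimes\eta,\nu\otimes\eta)=a\,H(\mu|\nu)+b\,H(M^\mu|M^\nu)\tag{16}
$$

*for all $\mu,\nu\in\mathcal P(\mathbb R^{N-2})$ and $\eta\in\mathcal P(\mathbb R^2)$ with invertible covariances.*

*Consequently, let $\mathcal D'$ be a Wasserstein Distance, an Energy Distance of order in $(0,2)$, or the whitened version of either. No estimate $c\,\mathcal D^r\le\mathcal D'\le C\,\mathcal D^s$ with positive constants and exponents can hold, even among measures supported in a fixed, sufficiently large ball.*

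**Proof.** Let $\gamma_\varepsilon$ be the centred Gaussian with covariance $\varepsilon\mathbf I$. For arbitrary $\mu,\nu\in\mathcal P(\mathbb R^N)$, set

$$
\bar{\mathcal D}(\mu,\nu)=\sup_{\varepsilon>0}\mathcal D(\mu*\gamma_\varepsilon,\nu*\gamma_\varepsilon).
$$

This function extends $\mathcal D$ and satisfies (D3) and (D4). Every non-degenerate Gaussian is the convolution of some $\gamma_\varepsilon$ with another Gaussian, so $\bar{\mathcal D}$ inherits the invariance of $\mathcal D$ under invertible affine maps. If $\mu,\nu$ have invertible covariance on $\mathbb R^n$ with $n<N$, then (D3)–(D5) give

$$
\bar{\mathcal D}(\mu\otimes\delta_0,\nu\otimes\delta_0)=\sup_{\varepsilon>0}\mathcal D\big((\mu*\gamma_\varepsilon)\otimes\gamma_1,(\nu*\gamma_\varepsilon)\otimes\gamma_1\big)=\mathcal D(\mu\otimes\gamma_1,\nu\otimes\gamma_1).
$$

Comparable measures have the same affine hull, so $\bar{\mathcal D}$ also satisfies (D1) and (D6). Its restrictions to subspaces therefore satisfy (D1)–(D6) in all dimensions at most $N$. Formula (16) follows from Remark 2 and Lemma 2.

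For the last statement, we use centred measures with identity covariance and uniformly bounded supports, which whitening leaves unchanged. If $a=0$, then (16) vanishes on distinct measures of this kind. If $a>0$, let $\nu$ be uniform on a cube and let $\mu_j\to\nu$ be finitely supported. Then $\mathcal D(\mu_j\otimes\eta,\nu\otimes\eta)=\infty$, whereas $\mathcal D'(\mu_j\otimes\eta,\nu\otimes\eta)\to0$. ∎

### 7.2 Singling Out the Relative Entropy

Both entropies are monotone under the linear layers of a neural network. One activation function is enough to separate them.

**Theorem 3.** *Let $\mathcal D$ satisfy (D1)–(D6).*

1. *If $\mathcal D$ is lower semicontinuous for $W_1$, then $\mathcal D=aH$.*
2. *If $\mathcal D$ does not increase under the map $x\mapsto\max(x,0)$ on $\mathbb R$, then $\mathcal D=aH$.*
3. *If $\mathcal D$ is symmetric, then $\mathcal D=0$.*

**Proof.** We use (2) on $\mathbb R$.

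For the first claim, take $\mu\ne\nu$ with the same two-point support. Mix each of them, with weight $\varepsilon$, with $(\delta_R+\delta_{-R})/2$, where $R=\varepsilon^{-2/3}$. The mixtures converge to $\mu$ and $\nu$ in $W_1$. Their relative entropy is at most $H(\mu|\nu)$, and the Maxwellian term tends to zero because $\varepsilon R^2\to\infty$. Hence $b=0$.

For the second claim, take $\mu\ne\nu$ with support $\{-1,1,2,3\}$ and equal mean and variance. The map is injective on this set, so it preserves $H$. It does not agree there with a quadratic polynomial, so the two images have different means. Hence $b=0$.

For the third claim, take two measures with equal mean and variance for which $H$ is finite in one direction only. This gives $a=0$. Two Gaussians with different variances then give $b=0$. ∎

### 7.3 The Role of Each Desideratum

None of (D2)–(D6) can be removed from Theorem 1. Each example below satisfies the other five properties.

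- Without (D2), take the sum of the relative entropies of the coordinate marginals.
- Without (D3), take $H(P\mu|P\nu)$, where $P$ projects on the space of those $\xi$ for which $\xi\cdot x$ has a finite fourth moment under both measures. This space is constant on each class and can only shrink under convolution.
- Without (D4), take $(1+d_\nu)H(\mu|\nu)$, where $d_\nu$ is the dimension of the affine hull of $\nu$.
- Without (D5), take the squared Energy Distance $\mathcal E_1^2$.
- Without (D6), take the squared Hellinger distance.

It is also essential that (D5) lets each coordinate have its own unit. Let $\Delta(\mu,\nu)=\iint|x-x'|\,d\mu\,d\nu$ be the Gini Mean Difference, and set

$$
\mathcal B(\mu,\nu)=\frac{2\Delta(\mu,\nu)}{\Delta(\nu,\nu)}-2-\log\frac{\Delta(\mu,\mu)}{\Delta(\nu,\nu)}.
$$

If one argument is a Dirac mass, we set $\mathcal B=0$ when $\mu=\nu$ and $\mathcal B=\infty$ otherwise. Up to a factor, this is the divergence of the scaled kernel score of Bolin and Wallin [7].

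**Theorem 4.** *The divergence $\mathcal B$ satisfies (D1)–(D4) and (D6), and it satisfies (D5) for scalar matrices. It vanishes only on the diagonal and is $W_1$-continuous away from the Dirac masses. In particular, for $N=1$ the desiderata are compatible with Wasserstein continuity and separation of measures.*

**Proof.** Put $\alpha=\Delta(\mu,\mu)$, $\alpha'=\Delta(\nu,\nu)$, and $\gamma=\Delta(\mu,\nu)$, so that $\mathcal E_1^2=2\gamma-\alpha-\alpha'\ge0$. Then

$$
\mathcal B=\frac{\mathcal E_1^2}{\alpha'}+\Big(\frac\alpha{\alpha'}-1-\log\frac\alpha{\alpha'}\Big),
$$

and every claim except (D4) follows from the two expressions of $\mathcal B$. For (D4), we may assume $\alpha,\alpha'>0$. Recall that

$$
\Delta(\mu,\nu)=c_n\int\big(1-\operatorname{Re}\hat\mu\overline{\hat\nu}\big)|\xi|^{-n-1}d\xi.
$$

Convolution with $\eta$ thus adds to $(\alpha,\alpha',\gamma)$ a vector $(p^2,q^2,r)$. Here $p$ and $q$ are the norms of $\hat\mu$ and $\hat\nu$, and $r\le pq$ is their real scalar product, for the weight $c_n(1-|\hat\eta|^2)|\xi|^{-n-1}$. The inequality $2\gamma\ge\alpha+\alpha'$ holds at both ends of the resulting segment, and hence along it. The derivative of $\mathcal B$ along the segment is

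$$
\frac{2r}{\alpha'}-\frac{(2\gamma-\alpha')q^2}{\alpha'^2}-\frac{p^2}\alpha\le-\Big(\frac p{\sqrt\alpha}-\frac{\sqrt\alpha\,q}{\alpha'}\Big)^2\le0.\qquad\blacksquare
$$

**Remark 3.** We do not know whether the last statement of Theorem 2 holds for $N=2$, nor whether the differentiability in (D1) follows from the other assumptions.
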